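\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\bc}{\mathbf c}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Hierarchical exact controllability of fourth order parabolic equations for almost every $C^1$ observation region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stackelberg--Nash exact controllability to trajectories for fourth order parabolic equations with bounded coefficients in dimension $n\ge2$. We show that, for almost every $C^1$ shape of the followers' observation regions, no condition on the position of any region is needed. The leader may act on any open set, even one enclosed by the observation regions. The number of followers, their control regions and their cost weights are arbitrary. The hypothesis on the shapes is that their boundaries are $C^1$ but, in a quantitative sense, nowhere $C^{1,\varepsilon}$. This property is prevalent, although it excludes smooth boundaries. As usual, the followers' targets must approach the prescribed trajectory exponentially fast at the final time. In the linear case the trajectory is reached along a Nash equilibrium. For globally Lipschitz $C^1$ nonlinearities $F(u,\nabla u)$ it is reached along a Nash quasi-equilibrium. The results also hold for the heat equation. The main tool is a nearly H\"older estimate which recovers the unobserved components of a coupled system from a rough jump of the coupling coefficient.
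\end{abstract}

\section{Introduction}

When several agents act on one system, their aims need not agree. In a Stackelberg--Nash strategy one agent, the leader, announces a control. The others, the followers, answer with a Nash equilibrium for their own costs. The controllability question is whether the leader can reach a prescribed state once this answer is taken into account.

For partial differential equations the question goes back to Lions \cite{Li} and to D\'iaz and Lions \cite{DL}, who considered approximate controllability. Exact controllability to trajectories for heat equations was obtained in \cite{AFS,AFGS}. You and Li \cite{YL} proved it for fourth order equations in dimension $n\ge2$, using the Carleman inequalities of \cite{GK,Ka}. For coupled systems and boundary controls see, for instance, \cite{LZ,EO,HP}. In \cite{AFS,AFGS,YL} there are two heavily penalized followers, and \emph{the leader must act inside the observation region of each of them}. Moreover, the two observation regions must either coincide or have different intersections with the leader's region. The reason is that only one component of the adjoint system is observed, and the others are computed from it where the coupling is active.

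This is a strong restriction, since there is no reason why the followers should watch the place where the leader acts. It is also hard to remove. Even for cascade systems, the classical results for disjoint control and coupling regions concern approximate controllability \cite{KT}, or require geometric control conditions \cite{AL}. In one dimension a minimal control time may appear \cite{ABGT,LPT}. Here we show that the restriction disappears for almost every $C^1$ shape of the observation regions.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded smooth domain, let $T>0$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. We consider
\begin{equation}\label{state}
\begin{cases}
\partial_tu+\cA u+au+B\cdot\nabla u=F(u,\nabla u)+f\chi_{\cO}+\sum_{i=1}^Nv_i\chi_{\cO_i}&\text{in }Q,\\
u=\partial u/\partial\vec n=0&\text{on }\Sigma,\\
u(0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
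where $\cA=\Delta^2$, $a\in L^\infty(Q)$, $B\in L^\infty(Q)^n$ and $u_0\in L^2(\Omega)$. We treat at the same time $\cA=-\Delta$ with the single condition $u=0$ on $\Sigma$. The order of $\cA$ is denoted by $q\in\{2,4\}$, and $\gamma=2/q$. The sets $\cO$, $\cO_i$, $\cO_{i,d}$ are nonempty open subsets of $\Omega$. The cost of the $i$-th follower is
\[
J_i(f;v_1,\dots,v_N)=\frac{\alpha_i}2\int_0^T\!\!\int_{\cO_{i,d}}|u-\zeta_{i,d}|^2\,dxdt+\frac{\mu_i}2\int_0^T\!\!\int_{\cO_i}|v_i|^2\,dxdt,\qquad \alpha_i,\mu_i>0 .
\]
A Nash equilibrium associated with $f$ is a tuple $(v_1,\dots,v_N)$ in which each $v_i$ minimizes $J_i$ over $L^2(\cO_i\times(0,T))$, the other controls being fixed. Let $\bar u$ solve \eqref{state} without controls and with initial state $\bar u_0\in L^2(\Omega)$. The leader's aim is $u(T)=\bar u(T)$. We fix $\kappa>\gamma$, put $\varrho(t)=\exp((T-t)^{-\kappa})$, and assume that
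\begin{equation}\label{target}
\mathcal R:=\|u_0-\bar u_0\|_{L^2(\Omega)}+\sum_{i=1}^N\|\varrho(\zeta_{i,d}-\bar u)\|_{L^2(\cO_{i,d}\times(0,T))}<\infty .
\end{equation}
The corresponding weight in \cite{YL} is slightly smaller, of order $\exp(C(T-t)^{-1/2})$.

Our geometric hypothesis uses the flatness numbers of Jones \cite{Jo}.

\begin{definition}
For an embedded $C^1$ hypersurface $S\subset\R^n$ and $y\in S$, let
\[
\beta_S(y,\rho)=\rho^{-1}\inf_H\ \sup_{x\in S\cap B(y,\rho)}\dist(x,H),
\]
where $H$ runs over all hyperplanes. We call $S$ \emph{rough} if, for every $\varepsilon>0$ and every compact $K\subset S$, there is $\rho_0>0$ such that $\beta_S(y,\rho)\ge\rho^\varepsilon$ for all $y\in K$ and $\rho\le\rho_0$.
\end{definition}

Put $\bc(x)=(\chi_{\cO_{1,d}}(x),\dots,\chi_{\cO_{N,d}}(x))$. We work under the following condition.
\begin{quote}
\textbf{(G)} There is a connected open set $\Omega'\subset\Omega$ meeting $\cO$ with these properties. Near each point of $\Omega'$, either $\bc$ is a.e.\ constant, or $\bc$ is a.e.\ constant on each side of a rough hypersurface through that point. For a.e.\ $x\in\Omega$, the vector $\bc(x)$ is a linear combination of these constants.
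\end{quote}
There are two main examples (Lemma \ref{lem:G}).
\begin{itemize}
\item[(a)] Each $\Omega\cap\partial\cO_{i,d}$ is a rough hypersurface. Then (G) holds for \emph{every} $\cO$, whatever the mutual position of the observation regions.
\item[(b)] All $\cO_{i,d}$ equal one open set $\cO_d$, the set $\cO$ meets a component $U$ of $\Omega\setminus\overline{\cO_d}$, and near one point of $\Omega\cap\partial U$ the set $\cO_d$ is one side of a rough hypersurface.
\end{itemize}
Almost every $C^1$ boundary is rough, in the sense of prevalence (Lemma \ref{lem:prev}). In particular, smooth regions $\cO_{i,d}\Subset\Omega$ satisfy (a) after an arbitrarily small $C^1$ perturbation, chosen independently of all other data.

Under (G) and \eqref{target} we prove exact controllability for arbitrary $T$, $N$, $\cO_i$, $\alpha_i$ and $\mu_i$. If $F=0$, there are a leader and an associated Nash equilibrium with $u(T)=\bar u(T)$ (Theorem \ref{thm:lin}). Proposition \ref{prop:nash} says when the equilibrium is unique. If $F$ is $C^1$ with bounded gradient, the same holds with a quasi-equilibrium (Theorem \ref{thm:semi}). The results say nothing about a leader placed away from a smooth or polyhedral observation region.

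The idea is that the jump of $\chi_{\cO_{i,d}}$ along a rough boundary makes the unobserved component visible from outside. It comes from scattering theory, where corners \cite{BPS}, other singular points \cite{LHY}, and more generally irregular boundaries \cite{CV,SS} are known to scatter. Those results are qualitative and elliptic, and they assume regular coefficients or a nonvanishing incident wave. We need a quantitative parabolic statement with bounded coefficients, and we prove it in three steps.

First, at a very small scale, roughness gives an estimate that gains a large constant. Here we use that flatness numbers are seen by the third derivatives of a Newtonian potential, a principle related to the planar results of Tolsa \cite{To}. Second, an induction on scales, inspired by Logunov's hyperplane lemma \cite{Lo}, turns this gain into a nearly H\"older estimate at a fixed scale (Proposition \ref{prop:cross}). Third, a telescoping argument in the manner of \cite{LR,Mi} gives observability.

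Section 2 collects the Carleman inequalities and the facts on rough hypersurfaces. Section 3 deals with the linear case and Section 4 with the semi-linear case.

\section{Preliminaries}

We write $\|\cdot\|_E$ for the $L^2$ norm on a set $E$, $B_r=B(0,r)$ and $x=(x',x_n)$. For an interval $J$, we denote by $J_\vartheta$ the set of its points at distance more than $\vartheta$ from its ends. For a domain $D$ we define $D_\delta$ in the same way. Let
\[
P_0\psi=-\partial_t\psi+\cA\psi+a_0\psi-\nabla\cdot(B_0\psi),\qquad
P_1\eta=\partial_t\eta+\cA\eta+a_1\eta+B_1\cdot\nabla\eta .
\]
We use systems of finitely many equations of the form
\begin{equation}\label{sys}
P_{(i)}z_i=\sum_jb_{ij}z_j+G_i,\qquad P_{(i)}\in\{P_0,P_1\},\quad G_i\in L^2 .
\end{equation}
All coefficients are measurable in $(x,t)$ and bounded by a number $M\ge1$. Constants depend on the coefficients only through $M$. Solutions are weak: they lie in $L^2$, and their space derivatives up to order $q/2$ lie in $L^2_{\rm loc}$.

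Put $\mathcal Dz=\sum_{j\le q-1}|\nabla^jz|$. For $D'\Subset D$ and $0<\vartheta\le1$, standard interior regularity gives
\begin{equation}\label{reg}
\|\mathcal Dz\|_{D'\times J_\vartheta}\le C\vartheta^{-1}\big(\|z\|_{D\times J}+\|G\|_{D\times J}\big).
\end{equation}
If $P_{(i)}=P_1$, the same bound holds for $\partial_tz_i$ and $\nabla^qz_i$.

\begin{lemma}\label{lem:carl}
Let $D$ be a bounded smooth domain and $\omega\Subset D$ a ball. There are a constant $C$ and a positive $\varphi\in C^4(\overline D)$, with $\max\varphi-\varphi$ comparable to $\dist(\cdot,\partial D)$, such that the following holds. Let $I=(t_0-\vartheta,t_0+\vartheta)$, $0<\vartheta\le1$, $\sigma\ge C\vartheta^{-\gamma}$ and
\[
\Xi(t)=\sigma\big(1-(t-t_0)^2/\vartheta^2\big)^{-\gamma}.
\]
Then every solution $z\in L^2(I;H_0^{q/2}(D))$ of \eqref{sys} satisfies
\[
\|e^{-\Xi\varphi}z\|_{D\times I}\le C\big(\|e^{-\Xi\varphi}G\|_{D\times I}+\|z\|_{\omega\times I}\big).
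\]
\end{lemma}

\begin{proof}
Take the usual weight $\varphi=e^{4\lambda\|\eta^0\|_\infty}-e^{\lambda(2\|\eta^0\|_\infty+\eta^0)}$ with $\lambda$ large and fixed. Here $\eta^0>0$ in $D$, $\eta^0=0$ on $\partial D$, and $\nabla\eta^0\neq0$ on $\overline D$ outside a compact subset of $\omega$. The known Carleman inequalities hold on an interval of length $\ell$ for $s\ge s_0(\ell^\gamma+\ell^{2\gamma})$. With $s=\sigma\vartheta^{2\gamma}$ they imply the following. If a scalar function $z$ satisfies the homogeneous boundary conditions and $\pm\partial_tz+\cA z=F_0+\nabla\cdot F_1$, then
\[
\iint_{D\times I}\Xi^3e^{-2\Xi\varphi}|z|^2\le C\iint_{\omega\times I}\Xi^7e^{-2\Xi\varphi}|z|^2+C\iint_{D\times I}e^{-2\Xi\varphi}\big(|F_0|^2+\Xi^2|F_1|^2\big).
\]
If $F_1=0$, one may add $\iint\Xi e^{-2\Xi\varphi}|\nabla z|^2$ on the left. For $q=4$ see \cite{GK,Ka}, as recalled in \cite[Section 2]{YL}. For $q=2$ see \cite{FI,IY,FG}. We sum over the components, absorb the lower order terms for large $\sigma$, and use $\Xi^7e^{-2\Xi\varphi}\le C$.
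\end{proof}

The next lemma needs no boundary conditions. Its dependence on $\delta$ will matter.

\begin{lemma}\label{lem:prop}
Let $D$ and $\omega$ be as above. There is $C$, and for each $\delta\in(0,1]$ there is $C_\delta$, such that every solution of \eqref{sys} in $D\times J$ satisfies
\[
\|z\|_{D_\delta\times J_\vartheta}\le e^{-m}\|z\|_{D\times J}+e^{Cm/\delta}\big(\|z\|_{\omega\times J}+\|G\|_{D\times J}\big)
\]
for $0<\vartheta\le1$ and $m\ge C_\delta\vartheta^{-\gamma}$. The constants do not depend on $J$.
\end{lemma}

\begin{proof}
Let $\varphi_*=\max\varphi$. There are $c,c'\in(0,1)$, independent of $\delta$, such that $\varphi\le\varphi_*-3c\delta$ on $D_\delta$ and $\varphi\ge\varphi_*-c\delta$ outside $D_{c'\delta}$. Let $\zeta\in C_c^\infty(D)$ equal $1$ on $D_{c'\delta}$.

For $t_0\in J_\vartheta$, apply Lemma \ref{lem:carl} to $\zeta z$ on the interval $I$ with centre $t_0$ and length $\vartheta$. The commutators are bounded by $C_\delta\mathcal Dz$ and vanish on $D_{c'\delta}$. On $D_\delta\times I'$, where $I'=\{|t-t_0|<c_\delta\vartheta\}$ and $c_\delta$ is small, we have $\Xi\varphi\le\sigma(\varphi_*-2c\delta)$. Hence \eqref{reg} gives
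\[
\|z\|_{D_\delta\times I'}\le C_\delta\vartheta^{-1}\Big(e^{-c\delta\sigma}\|z\|_{D\times2I}+e^{\varphi_*\sigma}\big(\|z\|_{\omega\times2I}+\|G\|_{D\times2I}\big)\Big).
\]
Cover $J_\vartheta$ by intervals $I'$ for which the doubled intervals $2I$ overlap at most $C_\delta$ times, and sum the squares. Then take $\sigma=2m/(c\delta)$. The lower bound on $m$ makes the prefactor at most $e^m$.
\end{proof}

We turn to rough hypersurfaces. For a function $g$ of $x'\in\R^{n-1}$ put
\[
\beta_g(y',\rho)=\rho^{-1}\inf_{\ell\ \rm affine}\ \sup_{|x'-y'|\le\rho}|g-\ell| .
\]
If $S$ is the graph of a Lipschitz function $g$, then $c\beta_g(y',c\rho)\le\beta_S(y,\rho)\le\beta_g(y',\rho)$, where $c>0$ depends on the Lipschitz constant. So roughness can be tested on $\beta_g$. It is preserved by smooth diffeomorphisms, since on a ball of radius $\rho$ these are affine up to an error $O(\rho^2)$.

Let $S_0$ be the boundary of a bounded smooth region. Nearby $C^1$ regions are bounded by normal graphs of functions $g\in C^1(S_0)$. Call $g$ rough if its graph is rough in every smooth chart of $S_0$. Following \cite{HSY}, a Borel property is \emph{prevalent} in $C^1(S_0)$ if there is a random function $\mathcal W$, with compactly supported law, such that for each $g_0\in C^1(S_0)$ the function $g_0+\mathcal W$ has the property almost surely. The next lemma is close to known results on prevalent irregularity \cite{CN}.

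\begin{lemma}\label{lem:prev}
Roughness is prevalent in $C^1(S_0)$, and $\mathcal W$ can be taken arbitrarily small in $C^1$.
\end{lemma}

\begin{proof}
We first work in a chart. Let $\xi_j$ be independent and uniform on $[0,1]$, let $\lambda>0$, and put
\[
g=g_0+\lambda\sum_{j\ge1}\xi_j\,j^{-2}2^{-j}\cos(2^{j+1}\pi x_1).
\]
The series converges in $C^1$, uniformly in $(\xi_j)$. For $y'\in2^{-j}\mathbb Z^{n-1}$ and $i\ge j$ let
\[
\Lambda_i(g)=2^j\int_0^{2^{-j}}g(y'+se_1)\cos(2^{i+1}\pi s)\,ds .
\]
This functional vanishes on affine functions, so $|\Lambda_i(g)|\le2^{-j}\beta_g(y',2^{-j})$. Once $\xi_1,\dots,\xi_{j-1}$ are fixed, $\Lambda_i(g)$ equals a constant plus $\frac\lambda2\xi_ii^{-2}2^{-i}$.

Let $0<\varepsilon<1$. If $\beta_g(y',2^{-j})\le2^{-\varepsilon j}$, then each $\xi_i$ with $j\le i\le(1+\varepsilon/2)j$ lies in a prescribed interval of length $Cj^22^{-\varepsilon j/2}$. For large $j$ this has probability at most $(Cj^22^{-\varepsilon j/2})^{\varepsilon j/2}$. A compact set contains at most $C2^{j(n-1)}$ points $y'$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Every ball of radius $\rho$ contains one of the balls considered with $2^{-j}\ge c\rho$. As $\varepsilon$ is arbitrary, $g$ is almost surely rough.

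On $S_0$, take finitely many smooth cut-off functions supported in charts, such that each point has a neighbourhood on which one of them equals $1$. Multiply them by independent copies of the series and add. We then apply the local result to each copy, conditionally on the others.
\end{proof}

\begin{lemma}\label{lem:G}
Each of the conditions (a) and (b) implies (G).
\end{lemma}

\begin{proof}
In case (b), let $\Omega'$ be the union of $U$ and a small ball around the given point.

In case (a), let $S_i=\Omega\cap\partial\cO_{i,d}$. Let $Y$ be the set of points of $\bigcup S_i$ near which the hypersurfaces $S_i$ through that point do not all coincide. It is closed in $\Omega$. Each nonempty open subset of $S_i$ contains a nonempty open subset $V$ such that, for every $j$, either $V\subset S_j$ or $V\cap S_j=\emptyset$. In the first case $V$ is also open in $S_j$. Hence $V\cap Y=\emptyset$, and $Y\cap S_i$ has empty interior in $S_i$.

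Removing such a closed subset of a hypersurface does not disconnect a connected open set, because locally the two sides remain joined. Removing the sets $Y\cap S_i$ one after another, we see that $\Omega'=\Omega\setminus Y$ is connected. It has full measure and satisfies (G).
\end{proof}

Let $\Phi$ be the fundamental solution of $-\Delta$ in $\R^n$ and $\mathcal K=\nabla^3\Phi$. This kernel is homogeneous of degree $-n-1$. For $W=\{x_n>g(x')\}$ and $z\notin\overline W$ put
\[
d(z)=\dist(z,W),\qquad \mathcal T(z)=\int_W\mathcal K(z-x)\,dx .
\]
The integral converges absolutely. It vanishes if $W$ is a half-space: the components with a tangential derivative integrate to zero, and the remaining one reduces to these by harmonicity. We show that it detects every departure from flatness.

\begin{lemma}\label{lem:sensor}
There are $\varepsilon_0,c,C>0$, depending only on $n$, with the following property. Let $g$ be $\varepsilon_0$-Lipschitz on $\R^{n-1}$, let $y=(y',g(y'))$, and suppose $b=\beta_g(y',r)>0$. Then there is $z\notin\overline W$ with
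\[
cb^4r\le d(z)\le|z-y|\le Cb^{-4}r,\qquad |\mathcal T(z)|\ge\frac{cb}{d(z)} .
\]
\end{lemma}

\begin{proof}
Start from the pair $(p,\rho)=(y',r)$. Suppose there are $\Lambda\ge2$ and $(\tilde p,\tilde\rho)$ with
\[
|\tilde p-p|\le\Lambda\rho,\qquad\Lambda^{-1}\le\tilde\rho/\rho\le\Lambda,\qquad\beta_g(\tilde p,\tilde\rho)>\Lambda^{1/4}\beta_g(p,\rho).
\]
Then move to $(\tilde p,\tilde\rho)$, and repeat. Since $\beta_g\le\varepsilon_0\le1$, the product of the numbers $\Lambda$ used is at most $b^{-4}$. So the process stops at a pair with
\[
b^4r\le\rho\le b^{-4}r,\qquad|p-y'|\le2b^{-4}r,\qquad b_*:=\beta_g(p,\rho)\ge b .
\]
After a translation and a dilation we may assume $p=0$, $g(0)=0$, $\rho=1$. It suffices to find $z\in K=\overline{B(-e_n,1/2)}$ with $|\mathcal T(z)|\ge cb_*$.

Let $\ell$ be a best affine approximation of $g$ on the unit ball, and let $h=(g-\ell)/b_*$. Then $h$ belongs to the class $\mathcal G$ of continuous functions such that
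\[
\sup_{|x'|\le1}|h|=\beta_h(0,1)=1,\qquad\beta_h(p,\rho)\le\Lambda^{1/4}\quad\text{if }\Lambda\ge2,\ |p|\le\Lambda,\ \Lambda^{-1}\le\rho\le\Lambda .
\]
Compare the best affine approximations on concentric balls of radii $2^k$ and $2^{k+1}$. For centres in a bounded set, their slopes differ by at most $C2^{|k|/4}$. Summing, we find that the functions of $\mathcal G$ satisfy $|h(x')|\le C(1+|x'|)^{5/4}$ and are bounded in $C^{3/4}_{\rm loc}$. Thus $\mathcal G$ is compact for locally uniform convergence. It contains no affine function.

For $h\in\mathcal G$ and $z_n<0$ put $\mathcal T_h(z)=\int h(x')\mathcal K(z-(x',0))\,dx'$. We claim that $\max_K|\mathcal T_h|\ge c_0>0$ on $\mathcal G$. Otherwise, by compactness and dominated convergence, $\mathcal T_h=0$ on $K$ for some $h\in\mathcal G$. Being harmonic, $\mathcal T_h$ then vanishes for all $z_n<0$. Now $\partial_n\Phi$ is a multiple of the Poisson kernel $\mathsf P_s$, $s=|z_n|$. Hence
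\[
\int h\,(\mathsf P_s*\partial_i\partial_j\phi)\,dx'=0\qquad(s>0,\ \ i,j<n,\ \ \phi\in C_c^\infty(\R^{n-1})).
\]
The convolution is $O((1+|x'|)^{-n-2})$ uniformly for $s\le1$. Letting $s\to0$, we find that $h$ is affine, a contradiction.

Finally, subtract the half-space $\{x_n>\ell(x')\}$ from $W$. For $z\in K$ this gives
\[
\mathcal T(z)=-b_*\int h(x')\int_0^1\mathcal K\big(z-(x',\ell+s(g-\ell))\big)\,ds\,dx' .
\]
Since $|g|,|\ell|\le2\varepsilon_0(1+|x'|)$, we obtain
\[
|b_*^{-1}\mathcal T(z)+\mathcal T_h(z)|\le C\varepsilon_0\int_{\R^{n-1}}(1+|x'|)^{5/4-n-1}dx'\le C\varepsilon_0 .
\]
We choose $\varepsilon_0$ so that this is at most $c_0/2$.
\end{proof}

\section{The linear case}

In this section $F=0$. We put $w=u-\bar u$, $w_0=u_0-\bar u_0$, $w_{i,d}=\zeta_{i,d}-\bar u$ and $\nu_i=\alpha_i/\mu_i$. The boundary conditions are contained in the energy space
\[
\mathcal X=L^2(0,T;H_0^{q/2}(\Omega))\cap H^1(0,T;H^{-q/2}(\Omega)).
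\]

\subsection{Nash equilibrium}

Each $J_i$ is convex in $v_i$, so equilibria are characterized by the first order conditions. As in \cite{AFS,YL}, these say that $v_i=-\nu_i\phi_i|_{\cO_i\times(0,T)}$, where $w,\phi_i\in\mathcal X$ solve
\begin{equation}\label{opt}
\begin{cases}
P_0^*w=f\chi_\cO-\sum_i\nu_i\chi_{\cO_i}\phi_i,&w(0)=w_0,\\
P_1^*\phi_i=\chi_{\cO_{i,d}}(w-w_{i,d}),&\phi_i(T)=0 .
\end{cases}
\end{equation}
Here $P_j^*$ is the formal adjoint of $P_j$, and $(a_0,B_0)=(a_1,B_1)=(a,B)$.

\begin{proposition}\label{prop:nash}
Every leader has exactly one Nash equilibrium if all $\cO_{i,d}$ coincide, or if the $\nu_i$ are small. In general, the same is true for the weights $s\nu_1,\dots,s\nu_N$ for all $s>0$ outside a discrete set.
\end{proposition}

\begin{proof}
Let $\mathsf S$ be the solution operator of $P_0^*$ with zero initial state. It is compact on $L^2(Q)$. Eliminating the $\phi_i$ turns \eqref{opt} into an equation for $w$ with operator $I+\mathsf K$, where $\mathsf K=\sum_i\nu_i\mathsf S\chi_{\cO_i}\mathsf S^*\chi_{\cO_{i,d}}$ is compact. The statements on small weights and on $s$ follow from the Neumann series and the spectral theory of compact operators.

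Suppose all $\cO_{i,d}$ equal $\cO_d$ and $w+\mathsf Kw=0$. Multiplying by $\chi_{\cO_d}w$ gives
\[
\|\chi_{\cO_d}w\|_Q^2+\sum_i\nu_i\|\chi_{\cO_i}\mathsf S^*\chi_{\cO_d}w\|_Q^2=0 .
\]
Hence $\mathsf Kw=0$ and $w=0$, and the Fredholm alternative applies.
\end{proof}

With Section 4 in view, from now on we allow $(a_0,B_0)$ and $(a_1,B_1)$ to differ. The adjoint system of \eqref{opt}, with sources, is
\begin{equation}\label{adj}
P_0\psi=\sum_i\chi_{\cO_{i,d}}\eta_i+G_0,\qquad P_1\eta_i=-\nu_i\chi_{\cO_i}\psi+G_i,\qquad\eta_i(0)=0 .
\end{equation}

\subsection{Propagation of smallness through a rough interface}

Let $S$ be a rough hypersurface through a point $y_0$. Let $V$ be a small neighbourhood of $y_0$, divided by $S$ into two sides $W$ and $V\setminus\overline W$. We study the local system
\begin{equation}\label{loc}
P_0\psi=h_1+\chi_Wh_2+G_0,\qquad P_1h_j=b_j\psi+G_j\quad(j=1,2),
\end{equation}
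with all coefficients bounded by $M$. Put $X=(\psi,h_1,h_2)$ and $X'=(\psi,h_1)$. Outside $\overline W$, the pair $X'$ solves a closed system in which $h_2$ does not appear. Nevertheless it controls $h_2$.

\begin{proposition}\label{prop:cross}
For every $\varepsilon>0$ there are balls $\omega_1\Subset V$, $\omega_2\Subset V\setminus\overline W$ and a constant $C$ such that every solution of \eqref{loc} in $V\times J$ satisfies
\[
\|X\|_{\omega_1\times J_\tau}\le e^{-m}\|X\|_{V\times J}+e^{Cm^{1+\varepsilon}}\big(\|X'\|_{\omega_2\times J}+\|G\|_{V\times J}\big)
\]
for $0<\tau\le1$ and $m\ge C\tau^{-\gamma}$. The constant does not depend on the interval $J$.
\end{proposition}

\begin{remark}
This is false for a flat interface. Take $W=\{x_n>0\}$, zero coefficients and sources, $h_1=0$, $h_2=1$ and $\psi=(-1)^{q/2}(x_n^+)^q/q!$.
\end{remark}

We first fix some notation. Let $\varphi$ be the weight of Lemma \ref{lem:carl} for $D=B_{1/2}$ and a ball contained in $\{x_n<0\}$. Put $\tilde\varphi(x)=\varphi(x',|x_n|)$ and fix numbers $\varphi(0)<\varphi_1<\varphi_2<\max\varphi$. Define
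\[
\Psi(x,s)=\min\{(1-4s^2)^{-\gamma}\tilde\varphi(x),\varphi_2\}\quad\text{on }B_{1/2}\times(-\tfrac12,\tfrac12),
\]
and $\Psi=\varphi_2$ elsewhere. This is a positive Lipschitz function. Fix $\theta\in(0,1/4)$ such that $\Psi\le\varphi_1$ on $B_\theta\times(-\theta,\theta)$.

Let $A\ge8$ be a parameter. Choose coordinates in which $y_0=0$ and, near $0$, $W=\{x_n>g(x')\}$ with $\nabla g(0)=0$. Since $g$ is $C^1$, there is $\rho_*\le1$ such that $B_{\rho_*}\Subset V$ and the Lipschitz constant of $g$ on $\{|x'|\le\rho_*\}$ is at most $\min\{\varepsilon_0,\theta/(8A)\}$. We extend $g$ to $\R^{n-1}$ with the same constant, and extend $W$ accordingly.

Fix $\tau\in(0,1]$ and put $\vartheta(\rho)=\min\{\tau\rho,\rho^q\}$. A \emph{cylinder of scale} $\rho$ is a set
\[
Z=B(y,\rho)\times I,\qquad y\in S,\quad B(y,\rho)\subset B_{\rho_*},\quad I=(s-\vartheta(\rho),s+\vartheta(\rho)).
\]
We write $\lambda Z$ for its image under the homothety of ratio $\lambda$ and centre $(y,s)$. We also put
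\[
Z^-=B(y-\tfrac\rho2e_n,\tfrac\rho8)\times I,\qquad X_\rho=(\rho^{-q}\psi,h_1,h_2),\qquad X'_\rho=(\rho^{-q}\psi,h_1).
\]
We say that $H(\rho;\cN,\cL)$ holds if
\[
\|X_\rho\|_{\theta Z}\le e^{-\cN}\|X_\rho\|_Z+e^{\cL}\big(\|X'_\rho\|_{Z^-}+\|G\|_Z\big)
\]
for every cylinder $Z$ of scale $\rho$ and every solution of a system \eqref{loc} in $Z$.

In the variables $((x-y)/\rho,(t-s)/\rho^q)$, the triple $X_\rho$ again solves a system \eqref{loc}. Its coefficients $a_j,B_j,b_j$ are bounded by $M\rho$, and its sources are pointwise no larger than $|G|$. We call this \emph{rescaling} $Z$.

\begin{lemma}\label{lem:base}
For all $\cN_0,\varepsilon>0$ there is $R_0>0$, independent of $\tau$, such that $H(R;\cN_0,R^{-\varepsilon})$ holds whenever $R\le R_0$ and $R^{q-1}\le\tau$.
\end{lemma}

\begin{proof}
Suppose not. After rescaling, there are a sequence $R\to0$ and solutions $X$ on $Z=B(0,1)\times(-1,1)$ with
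\begin{equation}\label{contra}
\|X\|_Z=1,\qquad\|X\|_{\theta Z}\ge e^{-\cN_0},\qquad\|X'\|_{Z^-}+\|G\|_Z\le\exp(-R^{-\varepsilon}).
\end{equation}
The coefficients are $O(R)$. We keep the names $S,W,g$ for the rescaled objects, so $0\in S$. By roughness, for each fixed $\lambda>0$,
\begin{equation}\label{rough}
\beta_g(y',R^\lambda)\ge R^{o(1)}\quad\text{uniformly for }y\in S\cap B_{1/2}.
\end{equation}
Below, $\delta>0$ is small and fixed, and the constants in exponents do not depend on it.

\emph{Step 1: $\psi$ is small close to the interface.}
Let $z\in B_{1/2}\setminus\overline W$ with $d(z)\ge R^{2\delta}$. Go from $-e_n/2$ horizontally, and then vertically, to $z$. Along this path choose balls $B(x_j,\rho_j)$, $0\le j\le l\le C\log(2/d(z))$, with $x_0=-e_n/2$, $x_l=z$ and $\rho_j=d(x_j)/16$, such that
\[
B(x_{j+1},\rho_{j+1})\subset B(x_j,3\rho_j),\qquad B(x_j,4\rho_j)\subset B(0,1)\setminus\overline W,\qquad\sum\rho_j\le C .
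\]
Apply Lemma \ref{lem:prop} to $X'$, after dilating $B(x_j,4\rho_j)$ to $B_4$. At the $j$-th step shorten the time interval by $c\rho_j^q$, where $c$ is so small that $(-3/4,3/4)$ is never reached.

Let $E_j$ be the norm of $X'$ on the $j$-th cylinder plus $\|G\|_Z$. Then $E_{j+1}\le e^{-m}+e^{Cm}E_j$ for all $m\ge C$. Hence $E_{j+1}\le CE_j^{c}$ for some $c\in(0,1)$. If $\delta$ is small in terms of $\varepsilon$, iteration gives
\begin{equation}\label{near}
\|\psi\|_{B(z,d(z)/16)\times(-3/4,3/4)}\le C\exp(-cR^{C\delta-\varepsilon})\le R .
\end{equation}

\emph{Step 2: removal of the lower order terms.}
By \eqref{reg}, $(\partial_t+\cA)h_j$ is $O(R)$ in $L^2(\frac78Z)$. Extend it by zero, solve the forward equation in $\R^n$ with this source and zero initial state, and subtract the solution from $h_j$. Call the result $\hat h_j$.

Next, $(-\partial_t+\cA)\psi-\hat h_1-\chi_W\hat h_2=F_0+\nabla\cdot F_1$ on $\frac78Z$, with $F_0,F_1$ of size $O(R)$ in $L^2$. Correct $\psi$ in the same way, using the backward equation. We obtain $\hat X$ with $\|X-\hat X\|_Z\le CR$ and
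\[
(\partial_t+\cA)\hat h_j=0,\qquad(-\partial_t+\cA)\hat\psi=\hat h_1+\chi_W\hat h_2\qquad\text{in }\tfrac78Z .
\]
Each derivative of $\hat h_j$ is bounded on $\frac34Z$, uniformly in $R$. Since $W$ does not depend on time, the last equation can be differentiated in $t$ any number of times. Interior $L^p$ estimates then bound $\hat\psi(t)$ and $\partial_t\hat\psi(t)$ in $C^{q-1,1/2}(B_{3/4})$, uniformly in $R$ and $|t|\le3/4$.

Outside $\overline W$ we have $(\cA^2-\partial_t^2)\hat\psi=0$. This equation is hypoelliptic and invariant under parabolic dilations. For $z$ as in Step 1 and $|t|\le1/2$, \eqref{near} therefore gives
\begin{equation}\label{deriv}
|\nabla^{q+1}\hat\psi(z,t)|\le Cd(z)^{-C}R\le C ,
\end{equation}
again if $\delta$ is small.

\emph{Step 3: $\hat h_2$ is small on $S$.}
Fix $|t|\le1/2$ and let $p=(-\Delta)^{q/2-1}\hat\psi(t)$. This function is bounded on $B_{3/4}$, and
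\[
-\Delta p=\chi_W\hat h_2+(\hat h_1+\partial_t\hat\psi),
\]
where the term in brackets is bounded in $C^{1,1/2}$. Let $\zeta\in C_c^\infty(B_{3/4})$ equal $1$ on $B_{2/3}$. By Schauder estimates, $p-\Phi*(\chi_W\zeta\hat h_2)$ is bounded in $C^3(B_{1/2})$. Moreover $|(\zeta\hat h_2)(x)-\hat h_2(z)|\le C\min\{|x-z|,1\}$. For $z$ as in Step 1 it follows that
\[
\nabla^3p(z)=\int_W\mathcal K(z-x)(\zeta\hat h_2)(x)\,dx+O(1)=\hat h_2(z)\mathcal T(z)+O(|\log R|).
\]
By \eqref{deriv}, $|\hat h_2(z)|\,|\mathcal T(z)|\le C|\log R|$.

Let $y\in S\cap B_{1/4}$. Apply Lemma \ref{lem:sensor} with $r=R^\delta$ and use \eqref{rough}. We get a point $z$ for which $d(z)$ and $|z-y|$ are both $R^{\delta+o(1)}$, and $|\mathcal T(z)|\ge R^{-\delta+o(1)}$. This point is admissible in Step 1. Hence, for small $R$,
\[
|\hat h_2(y,t)|\le|\hat h_2(z,t)|+C|z-y|\le R^{\delta/2}.
\]

\emph{Step 4: the derivatives of $\hat h_2$ are small on $S$.}
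Let $v$ be bounded in $C^2(B_{1/2})$, with $|v|\le R^\lambda$ on $S\cap B_s$, where $s\le1/4$. Let $s'<s$, $y\in S\cap B_{s'}$ and $r=R^{\lambda/2}$. Taylor's formula gives
\[
|\nabla_{x'}v(y)\cdot(x'-y')+\partial_nv(y)(g(x')-g(y'))|\le CR^\lambda\qquad(|x'-y'|\le r).
\]
So $|\partial_nv(y)|\,r\beta_g(y',r)\le CR^\lambda$ and $|\nabla_{x'}v(y)|\le|\partial_nv(y)|+CR^{\lambda/2}$. By \eqref{rough}, $|\nabla v|\le R^{\lambda/3}$ on $S\cap B_{s'}$ for small $R$. By induction, each space derivative of $\hat h_2$ at $(0,t)$, $|t|\le1/2$, tends to zero.

A subsequence of $\hat X$ converges on $\frac34Z$, uniformly for $\hat\psi$ and with all derivatives for $\hat h_j$. Solutions of $(\pm\partial_t+\cA)h=0$ are analytic in $x$. So on $B_{3/4}\times(-1/2,1/2)$ the limit of $\hat h_2$ vanishes. The limits of $\hat h_1$ and $\hat\psi$ vanish on $Z^-\cap\frac34Z$, by \eqref{contra}. By analyticity, first the former and then the latter vanishes on $B_{3/4}\times(-1/2,1/2)$. Thus $\|X\|_{\theta Z}\to0$, which contradicts \eqref{contra}.
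\end{proof}

The next lemma passes from one scale to the next. The gain $\cN$ and the cost $\cL$ are both multiplied by a number of order $A$.

\begin{lemma}\label{lem:step}
There are $0<c_1\le1\le C_1$, independent of $A$, and $K_A\ge1$ with the following property. If $\rho\le\rho_*$,
\[
\cN\ge K_A\max\{1,\tau^{-\gamma}\rho\}\quad\text{and}\quad\cL\ge A\cN,
\]
then $H(\rho/A;\cN,\cL)$ implies $H(\rho;c_1A\cN,C_1A\cL)$. The constants do not depend on $\tau$ or $\rho$.
\end{lemma}

\begin{proof}
In this proof, constants without the subscript $A$ do not depend on $A$. Rescale a cylinder of scale $\rho$ to $Z=B(0,1)\times(-\vartheta,\vartheta)$, where $\vartheta=\rho^{-q}\vartheta(\rho)\le1$. Since $(q-1)\gamma\ge1$, we have $\cN\ge K_A\vartheta^{-\gamma}$.

Cylinders $Z'$ of scale $\rho/A$ now have radius $1/A$ and half-length between $\vartheta A^{-q}$ and $\vartheta/A$. For $Z'\subset Z$ the hypothesis gives
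\begin{equation}\label{hyp}
\|X\|_{\theta Z'}\le A^qe^{-\cN}\|X\|_{Z'}+A^qe^{\cL}\big(\|X'\|_{(Z')^-}+\|G\|_{Z'}\big).
\end{equation}
The oscillation of $\Psi(x,t/\vartheta)$ on any $Z'$ is at most $C_2/A$. Put
\[
\sigma=\frac{A\cN}{2C_2},\qquad\mathsf w=e^{-\sigma\Psi(x,t/\vartheta)}\le1 .
\]
Then $\mathsf w$ varies on each $Z'$ by a factor at most $e^{\cN/2}$.

\emph{Step 1: a Carleman inequality on both sides of a strip.}
Let $h=\theta/(8A)$ and $\Pi=\frac12Z\cap\{|x_n|<h\}$. Let $\zeta\in C_c^\infty(B_{1/2})$ equal $1$ near $\{\tilde\varphi\le\varphi_2\}$. Let $\zeta_\pm(x_n)$ be smooth, equal to $1$ for $\pm x_n\ge h$ and to $0$ for $\pm x_n\le h/2$.

Apply Lemma \ref{lem:carl} on $\frac12Z$ to $\zeta\zeta_+X$, and to the reflection of $\zeta\zeta_-X$ in $\{x_n=0\}$. This is allowed if $K_A$ is large. In both cases the observation term vanishes, and the weight on the support is $e^{-\Xi\tilde\varphi}\le\mathsf w$. The commutator terms containing a derivative of $\zeta$ are supported where this weight is at most $e^{-\sigma\varphi_2}$. Those containing a derivative of $\zeta_\pm$ are supported in $\overline\Pi$. At each point of $Z$, either $\mathsf w=e^{-\sigma\varphi_2}$, or $\mathsf w=e^{-\Xi\tilde\varphi}$ and $\zeta=1$. Using \eqref{reg}, we obtain
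\begin{equation}\label{ridge}
\|\mathsf wX\|_Z\le C_A\|\mathsf w\mathcal DX\|_\Pi+C_A\vartheta^{-1}\big(e^{-\sigma\varphi_2}\|X\|_Z+\|G\|_Z\big).
\end{equation}

\emph{Step 2: absorption of the strip.}
We have $|g|\le h$ on the unit ball. So the space coordinate of every point of $\Pi$ is within $\theta/(4A)$ of $S$. Hence $\Pi$ is covered by at most $C_A$ sets $\frac\theta2Z'$, where the $Z'\subset Z$ have centres $(y,s)$ with $y\in S$, $|y'|\le1/2$, $|s|\le\vartheta/2$. Let $Y$ be the union of the corresponding sets $(Z')^-$. By \eqref{reg} in $\theta Z'$ and by \eqref{hyp},
\[
\|\mathsf w\mathcal DX\|_\Pi\le C_A\vartheta^{-1}\Big(e^{-\cN/2}\|\mathsf wX\|_Z+e^{\cL}\big(\|X'\|_Y+\|G\|_Z\big)\Big).
\]
If $K_A$ is large, the first term is absorbed in \eqref{ridge}. Since $\mathsf w\ge e^{-\sigma\varphi_1}$ on $\theta Z$, we get
\begin{equation}\label{abs}
\|X\|_{\theta Z}\le C_A\vartheta^{-1}\Big(e^{-\sigma(\varphi_2-\varphi_1)}\|X\|_Z+e^{\sigma\varphi_1+\cL}\big(\|X'\|_Y+\|G\|_Z\big)\Big).
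\end{equation}

\emph{Step 3: from $Z^-$ to $Y$.}
Fix a smooth domain $D$ with $B_{3/4}\cap\{x_n<0\}\subset D\subset B_{7/8}\cap\{x_n<0\}$, and the ball $\omega=B(-e_n/2,1/16)$. Translate both by $-e_n/(8A)$. Then
\[
D\subset B(0,1)\setminus\overline W,\qquad\omega\times(-\vartheta,\vartheta)\subset Z^-,\qquad Y\subset D_{1/(8A)}\times(-\tfrac34\vartheta,\tfrac34\vartheta).
\]
Apply Lemma \ref{lem:prop} to the closed system for $X'$, with $m=\cL+\sigma\varphi_2\le C\cL$. This yields
\[
\|X'\|_Y\le e^{-\cL-\sigma\varphi_2}\|X\|_Z+e^{CA\cL}\big(\|X'\|_{Z^-}+\|G\|_Z\big).
\]
Insert this in \eqref{abs}. If $K_A$ is large, then $2C_A\vartheta^{-1}\le e^{\sigma(\varphi_2-\varphi_1)/2}$. The lemma follows with $c_1=\min\{1,(\varphi_2-\varphi_1)/(4C_2)\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
Choose $A\ge8$ such that $c_1A\ge2$ and $C_1A^{1+\varepsilon}\le(c_1A)^{1+2\varepsilon}$. This fixes $\rho_*$. Put $\cN_j=K_A(c_1A)^j$, and let $l$ be the first index with $\cN_l\ge m$. Define
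\[
\rho_j=\rho_*A^{j-l},\qquad\cL_j=\rho_0^{-\varepsilon}(C_1A)^j\qquad(0\le j\le l).
\]
We have $\rho_0\le K_A/m$. Let $m\ge C\tau^{-\gamma}$ with $C$ large. Then $\rho_0\le R_0$, $\rho_0^{q-1}\le\tau$ and $\cL_0\ge A\cN_0$. So $H(\rho_0;\cN_0,\cL_0)$ holds by Lemma \ref{lem:base}.

For $j<l$ we have $\cL_j\ge A\cN_j$, $\cN_j\ge K_A$, and
\[
\cN_j\ge mA^{j-l}\ge m\rho_{j+1}/A\ge K_A\tau^{-\gamma}\rho_{j+1}.
\]
Thus Lemma \ref{lem:step} applies $l$ times and gives $H(\rho_*;m,\cL_l)$. By the choice of $A$ and $l$,
\[
\cL_l=\rho_*^{-\varepsilon}(C_1A^{1+\varepsilon})^l\le Cm^{1+2\varepsilon}.
\]
Take $\omega_1=B_{\theta\rho_*}$ and $\omega_2=B(-\rho_*e_n/2,\rho_*/8)$. Since $\vartheta(\rho_*)\le\tau$, the set $\omega_1\times J_\tau$ is covered by sets $\theta Z$, where the cylinders $Z\subset V\times J$ have scale $\rho_*$ and bounded overlap. Sum the squares, replace $m$ by $2m$ to absorb constant factors, and rename $\varepsilon$.
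\end{proof}

\subsection{Null controllability}

\begin{proposition}\label{prop:obs}
Assume (G), and let the coefficients of $P_0,P_1$ and the numbers $\nu_i$ be bounded by $M$. There is $C$, depending only on $\Omega,\cO,(\cO_{i,d}),T,\kappa$ and $M$, such that all solutions $\psi,\eta_i\in\mathcal X$ of \eqref{adj} satisfy
\begin{equation}\label{obs}
\|\psi(0)\|_\Omega+\sum_i\|\varrho^{-1}\eta_i\|_Q\le C\big(\|\psi\|_{\cO\times(0,T)}+\|G\|_Q\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: rules for propagating smallness.}
For an interval $J\subset(0,T)$ put
\[
\mathsf E=\|(\psi,\eta)\|_{\Omega\times J},\qquad\mathsf D=\|\psi\|_{\cO\times(0,T)}+\|G\|_Q .
\]
For $v\in\R^N$ put $h_v=\sum_iv_i\eta_i$. Then $P_1h_v=b_v\psi+\sum_iv_iG_i$ with $b_v$ bounded. Let $z$ stand for $\psi$ or for some $h_v$. We say that $z$ is \emph{small} on an open set $V$ if, for all $V'\Subset V$ and $\varepsilon>0$, there is $C$ such that
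\begin{equation}\label{small}
\|z\|_{V'\times J_\tau}\le e^{-m}\mathsf E+e^{Cm^{1+\varepsilon}}\mathsf D\qquad(0<\tau\le1,\ m\ge C\tau^{-\gamma}),
\end{equation}
uniformly in $J$, the coefficients and the solution. This is a local property.

Suppose that, for every $\varepsilon>0$, the left side of \eqref{small} is at most
\[
Ce^{-m}\mathsf E+e^{Cm^{1+\varepsilon}}\big(\|\tilde z\|_{V''\times J_{\tau/2}}+\mathsf D\big),
\]
where the components of $\tilde z$ are small near $\overline{V''}$. Insert \eqref{small} for $\tilde z$, with $m+Cm^{1+\varepsilon}$ in place of $m$, and then replace $m$ by $2m$. We obtain \eqref{small} for $z$ with the exponent $(1+\varepsilon)^2$, which is enough. This gives three rules.

(i) Suppose some of the functions $\psi,h_v$ solve a system \eqref{sys} in a connected open set $V$, with sources dominated by $|G|$ and by functions that are small on $V$. If they are small on one ball in $V$, they are small on $V$. This follows from Lemma \ref{lem:prop}.

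(ii) If $\bc=v$ a.e.\ on a ball $V$ and $\psi$ is small on $V$, then so is $h_v$. Indeed, $h_v=P_0\psi-G_0$ in $V$. Let $V'\Subset V''\Subset V$, and let $\zeta\ge0$ be a cut-off function supported in $V''\times J_{\tau/2}$ and equal to $1$ on $V'\times J_\tau$. By interior regularity for $h_v$,
\[
\iint\zeta h_v^2=\iint\big(\psi P_0^*(\zeta h_v)-G_0\zeta h_v\big)\le C\tau^{-2}(\mathsf E+\mathsf D)\big(\|\psi\|_{V''\times J_{\tau/2}}+\mathsf D\big).
\]
We conclude by Young's inequality.

(iii) Let a rough hypersurface divide a small connected open set $V$ into connected sides $V^\pm$, on which $\bc=v^\pm$ a.e. If $\psi$ is small on a ball in $V^-$, then it is small on $V$. Indeed, $\psi$, $h_1=h_{v^-}$ and $h_2=h_{v^+-v^-}$ solve \eqref{loc} with $W=V^+$. By (ii) and (i), $\psi$ and $h_1$ are small on $V^-$. We then apply Proposition \ref{prop:cross}, followed by Lemma \ref{lem:prop} with the ball $\omega_1$.

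\emph{Step 2: a global estimate.}
Let $U$ be the largest open subset of $\Omega'$ on which $\psi$ is small. It contains $\cO\cap\Omega'$. By (G) and the three rules, it is closed in $\Omega'$. Hence $U=\Omega'$.

Let $v$ be one of the finitely many constants in (G). By (ii), $h_v$ is small on some ball in $\Omega'$. By (i), applied to the single equation for $h_v$, it is small on $\Omega'$. Thus $\psi$ and all these $h_v$ are small on one common ball.

By the last condition in (G), these functions solve a closed system \eqref{sys} in all of $\Omega$, with homogeneous boundary conditions. Apply Lemma \ref{lem:carl} in $\Omega$ on intervals of length $\tau$, with $\sigma=C\tau^{-\gamma}$, and sum over the intervals. This costs a factor $e^{C\tau^{-\gamma}}$. So for every $\varepsilon>0$,
\begin{equation}\label{glob}
\|\psi\|_{\Omega\times J_\tau}\le e^{-m}\mathsf E+e^{Cm^{1+\varepsilon}}\mathsf D\qquad(0<\tau\le1,\ m\ge C\tau^{-\gamma}).
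\end{equation}

\emph{Step 3: telescoping.}
Let $\mathsf M(t)=\|\psi\|_{\Omega\times(0,t)}$. Since $\eta(0)=0$, the energy estimates give
\begin{equation}\label{energy}
\sup_{s\le t}\|\eta(s)\|_\Omega\le C(\mathsf M(t)+\mathsf D),\qquad
\sup_{s\le t}\|\psi(s)\|_\Omega\le C\big(\|\psi(t)\|_\Omega+\mathsf M(t)+\mathsf D\big).
\end{equation}
For $t\le2s_0$, with $s_0<T/4$ small, the term $\mathsf M(t)$ in the second inequality can be absorbed. Averaging over $t\in(s_0,2s_0)$, we get
\begin{equation}\label{start}
\|\psi(0)\|_\Omega+\mathsf M(s_0)\le C\big(\|\psi\|_{\Omega\times(s_0,2s_0)}+\mathsf D\big).
\end{equation}
Use \eqref{glob} with $J=(0,t+\tau)$, together with \eqref{energy} and \eqref{start}. For $2s_0\le t<t+\tau<T$, $\tau\le\min\{s_0,1\}$ and $m\ge C\tau^{-\gamma}$, we obtain
\begin{equation}\label{tele}
\mathsf M(t)\le e^{-m}\mathsf M(t+\tau)+e^{Cm^{1+\varepsilon}}\mathsf D .
\end{equation}

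Since $\kappa>\gamma$, we can choose $p$ with $p-1>\gamma(1+p/\kappa)$, and then $\varepsilon$ with $(p-1)(1+\varepsilon)<p$. For large $j$ define $t_j$ by $(T-t_j)^{-\kappa}=2j^p$, and put
\[
\tau_j=t_{j+1}-t_j\asymp j^{-1-p/\kappa},\qquad m_j=(j+1)^p-j^p\asymp j^{p-1}.
\]
For $j\ge j_0$ we have $m_j\ge C\tau_j^{-\gamma}$ and $Cm_j^{1+\varepsilon}\le j^p/2$. Then \eqref{tele} gives
\[
e^{-j^p}\mathsf M(t_j)\le e^{-(j+1)^p}\mathsf M(t_{j+1})+e^{-j^p/2}\mathsf D .
\]
As $\mathsf M(T)<\infty$, summation yields $\mathsf M(t_j)\le Ce^{j^p}\mathsf D$ for all $j\ge j_0$. With \eqref{start}, this bounds $\psi(0)$. Finally, \eqref{energy} gives
\[
\|\varrho^{-1}\eta\|_Q\le C\mathsf D\Big(1+\sum_{j\ge j_0}e^{-2j^p+(j+1)^p}\Big)\le C\mathsf D .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lin}
Let $F=0$, and assume (G) and \eqref{target}. For arbitrary $\cO_i$ and $\alpha_i,\mu_i>0$, there are a leader $f\in L^2(\cO\times(0,T))$ and an associated Nash equilibrium such that the solution of \eqref{state} satisfies $u(T)=\bar u(T)$. Moreover
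\[
\|f\|_{\cO\times(0,T)}\le C\mathcal R,
\]
where $C$ depends only on $\Omega,\cO,(\cO_{i,d}),T,\kappa$ and on a bound for $a$, $B$ and the ratios $\alpha_i/\mu_i$. In the cases of uniqueness in Proposition \ref{prop:nash}, exactly one leader achieving $u(T)=\bar u(T)$ has minimal norm.
\end{theorem}

\begin{proof}
Consider all $\psi,\eta_i\in\mathcal X$ with $P_0\psi,P_1\eta_i\in L^2(Q)$ and $\eta_i(0)=0$, and define $G$ by \eqref{adj}. By \eqref{obs}, the map
\[
(\psi|_{\cO\times(0,T)},G)\longmapsto\int_\Omega w_0\psi(0)-\sum_i\iint_Q\chi_{\cO_{i,d}}w_{i,d}\eta_i
\]
is a well-defined linear functional of norm at most $C\mathcal R$. By the Hahn--Banach and Riesz theorems, it equals
\[
\iint_Q\Big(wG_0+\sum_i\phi_iG_i-\chi_\cO f\psi\Big)
\]
for some $f,w,\phi_i$ with
\begin{equation}\label{bound}
\|f\|_{\cO\times(0,T)}+\|w\|_Q+\sum_i\|\phi_i\|_Q\le C\mathcal R .
\end{equation}
Taking first $\eta=0$, and then only one $\eta_i$ different from zero and $\psi=0$, we find
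\[
\iint_QwP_0\psi=\iint_Q\Big(f\chi_\cO-\sum_i\nu_i\chi_{\cO_i}\phi_i\Big)\psi+\int_\Omega w_0\psi(0),\qquad
\iint_Q\phi_iP_1\eta_i=\iint_Q\chi_{\cO_{i,d}}(w-w_{i,d})\eta_i .
\]
For $\psi(T)=0$, these identities say that $w$ and $\phi_i$ solve the equations in \eqref{opt} by transposition. They therefore coincide with the weak solutions of these equations. Since $\psi(T)\in L^2(\Omega)$ is in fact arbitrary, the first identity also gives $w(T)=0$. So $v_i=-\nu_i\phi_i$ is the required Nash equilibrium.

When the equilibrium is unique, $w(T)$ is a continuous affine function of $f$. The successful leaders then form a nonempty closed affine set, which has a unique element of minimal norm.
\end{proof}

\begin{remark}\label{rem:gen}
The construction of a solution of \eqref{opt} with $w(T)=0$ and \eqref{bound} does not use the equality $(a_0,B_0)=(a_1,B_1)$, nor uniqueness for \eqref{opt}.
\end{remark}

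\section{The semi-linear case}

In this section $F\in C^1(\R^{n+1})$ has bounded gradient $F'$. The costs need no longer be convex. As in \cite{AFS,YL}, a \emph{Nash quasi-equilibrium} associated with $f$ is a tuple $(v_1,\dots,v_N)$ at which the G\^ateaux derivative of each $J_i$ with respect to $v_i$ vanishes.

\subsection{The optimality system}

For $z\in\mathcal Y=L^2(0,T;H_0^1(\Omega))$ define
\begin{equation}\label{frozen}
\begin{aligned}
(a_0,B_0)&=(a,B)-\int_0^1F'(\bar u+sz,\nabla\bar u+s\nabla z)\,ds,\\
(a_1,B_1)&=(a,B)-F'(\bar u+z,\nabla\bar u+\nabla z).
\end{aligned}
\end{equation}
These coefficients are bounded independently of $z$. For $z=w=u-\bar u$, the equation for $w$ has operator $P_0^*$, and the linearization of \eqref{state} at $u$ has operator $P_1$. Hence the quasi-equilibria are the tuples $v_i=-\nu_i\phi_i$, where $(w,\phi)$ solves \eqref{opt} with the coefficients \eqref{frozen} and $z=w$.

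\subsection{Exact controllability}

\begin{theorem}\label{thm:semi}
Let $F\in C^1(\R^{n+1})$ have bounded gradient, and assume (G) and \eqref{target}. For arbitrary $\cO_i$ and $\alpha_i,\mu_i>0$, there are a leader $f$ with $\|f\|_{\cO\times(0,T)}\le C\mathcal R$ and an associated Nash quasi-equilibrium such that $u(T)=\bar u(T)$. The constant depends on the same quantities as in Theorem \ref{thm:lin} and on $\|F'\|_\infty$.
\end{theorem}

\begin{proof}
For $z\in\mathcal Y$, let $\Lambda(z)$ be the set of all $w$ for which there are $f$ and $\phi$ satisfying \eqref{opt} with the coefficients \eqref{frozen}, the bound \eqref{bound}, and $w(T)=0$. By Remark \ref{rem:gen}, the constant in \eqref{bound} can be fixed so that $\Lambda(z)$ is nonempty for every $z$. This set is convex.

For $w\in\Lambda(z)$, the energy estimate bounds $(\partial_t+\cA)w$ in $L^2(Q)$, uniformly in $z$. Thus $w-e^{-t\cA}w_0$ is bounded in $L^2(0,T;H^q(\Omega))\cap H^1(0,T;L^2(\Omega))$. So all the sets $\Lambda(z)$ lie in one compact convex subset of $\mathcal Y$.

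Let $z_k\to z$ and $w_k\to w$ in $\mathcal Y$, with $w_k\in\Lambda(z_k)$. Along a subsequence, the coefficients \eqref{frozen} converge boundedly almost everywhere, since $F'$ is continuous. The leaders converge weakly in $L^2$, and $w_k$ and the adjoint states converge weakly in $\mathcal X$. We can therefore pass to the limit in \eqref{opt}, in \eqref{bound} and in $w_k(T)=0$. Hence $\Lambda$ has a closed graph. The Kakutani--Fan--Glicksberg theorem provides $w\in\Lambda(w)$, which proves the result.
\end{proof}

\subsection{Equilibria and quasi-equilibria}

Under further assumptions of the kind used in \cite{AFS,YL}, each follower's control is a global minimizer of its cost.

\begin{proposition}
In Theorem \ref{thm:semi}, suppose also that $F'$ is Lipschitz and that $n\le4(q-1)$, that is, $n\le12$ for the fourth order equation. There is $C\ge1$, independent of the initial states, targets and weights, such that if $\mu_i/\alpha_i\ge C(1+\mathcal R)$ for all $i$, then the quasi-equilibrium constructed there is a Nash equilibrium.
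\end{proposition}

\begin{proof}
The constant in \eqref{bound} can be taken the same for all $\nu_i\le1$. The energy estimate then gives $\|\phi_i\|_{L^\infty(0,T;L^2(\Omega))}\le C\mathcal R$.

Replace $v_i$ by $v_i+\hat v$, with $\hat v$ of any size, and let $\hat u$ be the change in the state. Since $F$ is globally Lipschitz, $\|\hat u\|_{L^2(0,T;H^q(\Omega))}\le C\|\hat v\|$. Moreover
\[
P_1\hat u=\chi_{\cO_i}\hat v+\mathsf r,\qquad|\mathsf r|\le C(|\hat u|^2+|\nabla\hat u|^2).
\]
For $n\le4(q-1)$ we have $H^q(\Omega)\subset W^{1,4}(\Omega)$, so $\|\mathsf r\|_{L^1(0,T;L^2(\Omega))}\le C\|\hat v\|^2$. By the equation for $\phi_i$ and the identity $\mu_iv_i=-\alpha_i\phi_i$ on $\cO_i$, the change in $J_i$ equals
\[
\frac{\alpha_i}2\|\hat u\|^2_{\cO_{i,d}\times(0,T)}+\frac{\mu_i}2\|\hat v\|^2+\alpha_i\iint_Q\phi_i\mathsf r\ \ge\ \Big(\frac{\mu_i}2-C\alpha_i\mathcal R\Big)\|\hat v\|^2 .
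\]
This is nonnegative under the stated condition.
\end{proof}

\end{document}
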